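# The Inverse $\{0,1\}$-Knapsack Problem: Semidefinite Formulations Have Worst-Case Size $(nW)^{1-o(1)}$ for $n\le W\le \mathrm{poly}(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse $\{0,1\}$-knapsack problem asks for the smallest change of an integer profit vector that makes a given set of items optimal. For $n$ items and capacity $W$, dynamic programming describes the admissible profit vectors with $O(nW)$ linear inequalities. This paper proves that semidefinite programming cannot do polynomially better in the worst case, when $n\le W\le n^\alpha$ for a fixed $\alpha$. For each $\varepsilon>0$ and all large $n$, there is an instance on which every semidefinite formulation with continuous auxiliary variables needs a matrix of order at least $(nW)^{1-\varepsilon}$. No complexity assumption is used. The formulation need only be correct for integer profit vectors within a constant Chebyshev distance of the given one. In the same range, the bound also holds for the semidefinite extension complexity of the knapsack polytope. Nearly tight bounds follow for the integer and multi-constraint problems, and for the cone of superadditive functions.

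## 1 Introduction

In inverse optimization, a feasible solution is prescribed and the objective is adjusted as little as possible to make it optimal (Ahuja and Orlin, 2001; Heuberger, 2004). The usual method is to write down constraints describing the objectives for which the solution is optimal, and then to minimize a norm over them. The cost of the method depends on how compact these constraints can be.

For integer programs, Schaefer (2009) derived such constraints from superadditive duality. For the $\{0,1\}$-knapsack problem, Roland, Figueira and De Smet (2011) derived them from Bellman's recursion, which gives $O(nW)$ linear inequalities. Their experiments were limited to small instances. This raises the question of whether the size $nW$ comes from their construction or from the problem.

A different language could conceivably help. Semidefinite descriptions of polytopes can be polynomially smaller than all linear ones (Fawzi et al., 2016). Moreover, a matrix of order $s$ has about $s^2$ entries, so even a square-root saving is plausible.

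The known lower bounds do not settle the question. Bounds on the running time of knapsack algorithms (Cygan et al., 2019; Abboud et al., 2022) are conditional, and do not apply to the existence of formulations. Unconditional bounds for linear formulations were given by Pokutta and Van Vyve (2013) and Avis and Tiwary (2015), and improved by Schade et al. (2023), who build on Göös et al. (2018). Walter and Weltge (2018) observed that such bounds pass to the cone at a vertex. Semidefinite lower bounds began with Lee et al. (2015). A recent preprint (arXiv:2612.35578) obtains exponential bounds for linear and semidefinite formulations, and treats knapsack polytopes with linearly many items. These unconditional results use very large capacities and measure size by the number of items. To our knowledge, none of them determines the exponents of $n$ and $W$.

This paper shows that both exponents equal one, even for semidefinite formulations, whenever $n\le W\le n^\alpha$ with $\alpha$ fixed. In this range, the formulation of Roland et al. is therefore optimal in the worst case up to a factor $(nW)^{o(1)}$.

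The proof has three main ingredients. The first is a nonnegative sum of two-variable functions that is not a sum of squares of functions whose terms each omit a variable (Lemma 4.1). It uses a theorem of Hodkinson and Otto (2003) and a form of the stability of inner products (Krivine and Maurey, 1981). The second shows that random linear hashing of knapsack solutions defeats every small family of positive semidefinite matrices (Lemma 5.1). Its repeated squaring is modeled on the scalar argument of Alon et al. (1999). The third adapts the degree reduction of Lee et al. (2015), in a form that loses nothing in the exponent (Lemma 5.2).

Section 2 gives the definitions and the main theorem. Section 3 constructs the instances, Section 4 constructs the profit vectors, and Section 5 proves the bound. Section 6 treats other knapsack problems, and Section 7 concludes.

## 2 Concepts, Definitions and Notation

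An instance $(X,c)$ consists of a feasible set $X=\{x\in\{0,1\}^n: w^Tx\le W\}$, with positive integer weights, and a profit vector $c\in\mathbb N_0^n$. Let $x^0\in X$.

**Definition 2.1** (Inverse problem). *A vector $d\in\mathbb N_0^n$ is admissible if $d^Tx^0\ge d^Tx$ for all $x\in X$. The inverse problem is to minimize a norm of $d-c$ over the admissible vectors.*

**Definition 2.2** (Semidefinite formulation). *A semidefinite formulation of size $s$ consists of linear equations in $(d,y)$ and a constraint $\mathcal M(d,y)\succeq0$. Here $y$ is a real vector of any length, and $\mathcal M$ is an affine map into the symmetric $s\times s$ matrices. The formulation is exact on $\mathcal D\subseteq\mathbb N_0^n$ if, for each $d\in\mathcal D$, it has a solution $y$ precisely when $d$ is admissible.*

The coefficients may be arbitrary real numbers depending on $(X,c)$ and $x^0$. Nothing is required at fractional $d$. Several constraints can be combined block-diagonally, so a linear inequality adds one to the size, and a second-order cone constraint adds its dimension. The constraints of Roland et al. (2011, Section 4.3) have size $O(nW)$ and are exact on $\mathbb N_0^n$.

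The main result is a matching lower bound.

**Theorem 2.3.** *For all $\alpha\ge1$ and $\varepsilon>0$ there are constants $n_0$ and $\Delta$ with the following property. Let $n\ge n_0$ and $n\le W\le n^\alpha$. Then there are an instance $(X,c)$, with at most $n$ items and capacity at most $W$, and a solution $x^0\in X$, such that every semidefinite formulation that is exact on the nonnegative integer vectors $d$ with $\|d-c\|_\infty\le\Delta$ has size at least $(nW)^{1-\varepsilon}$.*

We use the standard factorization theorem (Gouveia et al., 2013; Fiorini et al., 2015), and abbreviate positive semidefinite to psd.

**Lemma 2.4.** *Let $Q$ be the projection of a set defined by linear equations and a linear matrix inequality of order $s$. There are psd matrices $A_q$ and $B_\ell$ of order $s+1$, indexed by the points $q\in Q$ and the affine functions $\ell$ that are nonnegative on $Q$, such that $\ell(q)=\operatorname{Tr}(A_qB_\ell)$.*

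This follows by restricting the system to its minimal face of the psd cone, where it is strictly feasible, and applying strong duality.

For matrices, $\|\cdot\|$ is the Frobenius norm. Expectations over finite sets are uniform.

## 3 The Inverse $\{0,1\}$-Knapsack Problem on a Linear Code

This section constructs instances whose full packings are the solutions of a linear system over a finite field.

Fix integers $h\ge1$ and $1\le m\le k\le hm$. Put $L=2h+1$, fix a prime $p>2^{2^L+L}$, and write $\mathbb F=\mathbb F_p$. The only growing parameter is an integer $N$. Implied constants may depend on the fixed parameters and on $\varepsilon$.

### 3.1 Problem Definition

Let $H=(H_1,\dots,H_L)$, with $H_i\in\mathbb F^{k\times m}$. For $a=(a_1,\dots,a_L)\in(\mathbb F^m)^L$, call $I\subseteq\{1,\dots,L\}$ *$a$-balanced* if $\sum_{i\in I}H_ia_i=0$.

**Lemma 3.1.** *There are a matrix $H$ and a subspace $C\subseteq\ker H$ of dimension $k+m-1$ with the following property. For each nonzero $a\in C$ there is a set $I(a)$ of more than $L/2$ indices, such that every $a$-balanced set either contains $I(a)$ or is disjoint from it.*

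*Proof.* Call a family $\mathcal Z$ of subsets of $\{1,\dots,L\}$ *fine* if it contains the whole set and no $h+1$ indices belong to exactly the same members. If $a\in\ker H$ has no set $I(a)$, then its balanced sets form a fine family.

Choose $H$ uniformly. Fix a fine $\mathcal Z$ and a vector $a$ whose nonzero blocks are indexed by $P\ne\emptyset$. The vectors $H_ia_i$, $i\in P$, are independent and uniform. Hence all members of $\mathcal Z$ are balanced with probability $p^{-k\rho}$, where $\rho$ is the rank of the incidence vectors $(\mathbf 1_{i\in I})_{I\in\mathcal Z}$, $i\in P$.

These are $0/1$ vectors with a common coordinate equal to one. Since three distinct $0/1$ points are never collinear, any two or three distinct incidence vectors are linearly independent. Thus $\rho=1$ implies $|P|\le h$, and $\rho=2$ implies $|P|\le2h$. Using $m\le k\le hm$, we obtain in all cases
$$m|P|-k\rho\le2(mh-k).$$

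Let $H'$ be an independent uniform matrix with $Lm$ columns and $2(mh-k)+1$ rows. Sum over $\mathcal Z$, over $P$, and over the at most $p^{m|P|}$ vectors $a$ for each $P$. The expected number of nonzero $a\in\ker H\cap\ker H'$ without a set $I(a)$ is at most $2^{2^L+L}/p<1$. Fix an outcome with no such vector. Then $\ker H\cap\ker H'$ has dimension at least $k+m-1$, and $C$ can be chosen inside it. □

Put $\mathcal K=C\setminus\{0\}$ and $K=|\mathcal K|$. If $a_i=0$, then $\{i\}$ is $a$-balanced. Since $|I(a)|\ge2$, it follows that $a_i\ne0$ for all $i\in I(a)$.

The items form groups $0,\dots,L$, and each item has a $k\times N$ matrix of digits.

- Group $i\ge1$ has one item for each $y\in\mathbb F^{m\times N}$. Its digits are the entries of $H_iy$, written in $\{0,\dots,p-1\}$.
- Group $0$ has one item for each digit matrix with entries in $\{0,p,\dots,(L-1)p\}$.

Read the digits of an item as an integer $v<q=(2Lp)^{kN}$ in base $2Lp$. Let $v^*$ have all its digits equal to $(L-1)p$, and put $b=L+2$. The weight of an item of group $i$, and the capacity, are
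$$v+q\,(b^{i+1}+b^{L+2})\qquad\text{and}\qquad W_0=v^*+q\sum_{i=0}^L(b^{i+1}+b^{L+2}).$$
As in the hardness proofs of Roland et al. (2011), add one item $*$ of weight $W_0$, and let $x^0$ consist of this item alone. The instance has $Lp^{mN}+L^{kN}+1$ items, and $W_0=O((2Lp)^{kN})$.

### 3.2 Some Theoretical Results

Call a set of items other than $*$ a *filling* if its weight is exactly $W_0$.

**Lemma 3.2.** *A feasible set has at most $L+1$ items. The fillings are in bijection with the matrices $Y\in\mathbb F^{Lm\times N}$ satisfying $HY=0$. The filling $Y$ consists of the items given by its blocks $Y_1,\dots,Y_L$ and one item of group $0$.*

*Proof.* The first claim follows from $W_0<(L+2)qb^{L+2}$. In a filling, the numbers $v$ therefore sum to less than $bq$. Reduction modulo $bq$ shows that their sum is $v^*$. The remaining base-$b$ digits force one item from each group.

No carry occurs in base $2Lp$. So the digits from groups $1,\dots,L$ must sum to a multiple of $p$ in every position, which means $HY=0$. Conversely, when this holds, exactly one item of group $0$ completes all the sums to $(L-1)p$. □

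Let $V$ be the set of matrices $Y$ with all columns in $C$. These are fillings, and $|V|=p^{(k+m-1)N}$.

For an integer $\Delta\ge2$, put $M=(L+2)\Delta$ and $c=Mw$. Consider an integer vector $d=c+\delta$ with $\|\delta\|_\infty\le\Delta$. It is nonnegative. A set of weight less than $W_0$ has profit at most $M(W_0-1)+(L+1)\Delta\le d_*$. Write $\delta(Y)$ for the sum of $\delta$ over a filling $Y$. Then
$$c+\delta\text{ is admissible}\iff\delta_*\ge\delta(Y)\text{ for every filling }Y.\tag{1}$$

The next lemma removes the integrality of $d$.

**Lemma 3.3.** *Suppose that the instance has at most $n$ items, and that a formulation of size $s$ is exact for $\|d-c\|_\infty\le\Delta$. Then there are psd matrices $B(Y)$, $Y\in V$, of order $s+2n+1$ with the following property. For each admissible $c+\delta$ with $\|\delta\|_\infty\le\Delta$ and $\delta_*=0$, some psd matrix $A$ satisfies*
$$\operatorname{Tr}(AB(Y))=2(L+2)-\delta(Y)\qquad\text{for all }Y\in V.$$

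*Proof.* Let $Q$ be the convex set of real $\delta$ with $\|\delta\|_\infty\le\Delta$ for which the formulation is feasible at $c+\delta$. It has a description of size at most $s+2n$. By (1), it contains the vertices of the box
$$0\le z_*\le2,\qquad-2\le z_j\le0\quad(j\ne*),$$
and hence the whole box.

Given $\delta\in Q$, put $\delta'_*=\lceil\delta_*/2\rceil$ and $\delta'_j=\lfloor\delta_j/2\rfloor$ for $j\ne*$. Then $\delta'=(\delta+z)/2$ for some $z$ in the box. So $\delta'$ is an integer point of $Q$, and $\delta'_*\ge\delta'(Y)$ for every filling. It follows that $\delta_*-\delta(Y)+2(L+2)\ge0$ on $Q$. Apply Lemma 2.4 to these affine functions. □

## 4 A Family of Profit Vectors

This section constructs admissible profit vectors that no small family of matrices $B(Y)$ can represent.

### 4.1 A Pairwise Function

Let $\Sigma$ be a finite set. Call a real function on $\Sigma^{\mathcal K}$ *deficient* if it is a sum of functions each of which is independent of at least one coordinate.

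We use the following theorem of Hodkinson and Otto (2003), stated for graphs with colored vertices and edges.

> Every finite colored graph $G$ is an induced subgraph of a finite colored graph $G'$ with two properties. Every isomorphism between induced subgraphs of $G$ extends to an automorphism of $G'$. Every set of pairwise adjacent vertices of $G'$ is mapped into $G$ by some automorphism of $G'$.

**Lemma 4.1.** *There are a finite set $\Sigma$, a function $g_{aa'}:\Sigma^2\to\mathbb Z$ for each pair $\{a,a'\}\subseteq\mathcal K$, and a function $D:\Sigma^{\mathcal K}\to[-1,1]$ such that:*

1. *$g(x)=\sum_{\{a,a'\}}g_{aa'}(x_a,x_{a'})$ is nonnegative;*
2. *$\mathbb E[Df^2]\ge0$ for every deficient $f$;*
3. *$\mathbb E[Dg]=-\gamma$ for some $\gamma>0$.*

*Proof.* The sums of squares of deficient functions form a closed convex cone. By separation, it suffices to find a function $g$ as in item 1 outside this cone. Suppose that there is none, for any $\Sigma$.

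Consider finite graphs with parts indexed by $\mathcal K$, no edges inside a part, and integer labels on the edges. A *clique* will mean a clique with one vertex in each part. Let $\sigma(P)$ be the sum of the labels in a clique $P$. Let $\mathcal G$ be the class of these graphs in which $\sigma(P)\ge0$ for all cliques.

A *cube* consists of two vertices in each part such that all $2^K$ transversals are cliques. Index these cliques as $Q_R$, where $R\subseteq\mathcal K$ is the set of parts in which the second vertex is used.

Given $G\in\mathcal G$, pad its parts with isolated vertices to a common size, and give non-edges a large value. This defines a function $g$ as in item 1 that equals $\sigma$ on the cliques. Write $g=\sum f_i^2$ with each $f_i$ deficient, and put $\kappa(P,Q)=\sum f_i(P)f_i(Q)$. Then, for all cliques $P$ and all cubes,
$$\kappa\succeq0,\qquad\kappa(P,P)=\sigma(P),\qquad\sum_R(-1)^{|R|}\kappa(P,Q_R)=0.\tag{2}$$
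In particular, $|\kappa(P,Q)|\le\sqrt{\sigma(P)\sigma(Q)}$.

*Step 1: symmetry.* The *type* of $(P,Q)$ is the isomorphism class of the labeled graph induced on $P\cup Q$, with the parts and the two cliques marked. We claim that a single function of the type satisfies (2) on every member of $\mathcal G$.

Apply the Hodkinson–Otto theorem to $G\in\mathcal G$, with parts and labels as colors. Its second property gives $G'\in\mathcal G$. Average a solution of (2) on $G'$ over the automorphisms of $G'$, and restrict it to $G$. By the first property, the result depends only on the type.

Do this for the disjoint union of the first $u$ members of the countable class $\mathcal G$, and let $u\to\infty$. The values at each type are bounded, so a diagonal subsequence converges. Its limit, still written $\kappa$, proves the claim.

*Step 2: cross edges do not matter.* We show that $\kappa(P,Q)$ is unchanged when the edges between $P\setminus Q$ and $Q\setminus P$ are deleted.

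Let $(\mathsf h_{ij})$ be a Hadamard matrix of order $u$. Take $u$ copies $P_i$ of $P$ and $u$ copies $Q_j$ of $Q$, all sharing $P\cap Q$ and otherwise disjoint. Insert the original cross edges between $P_i$ and $Q_j$ exactly when $\mathsf h_{ij}=1$. Every clique lies in some $P_i\cup Q_j$, so this graph belongs to $\mathcal G$.

We have $\kappa(P_i,Q_j)=\kappa_0+\kappa_1\mathsf h_{ij}$, where $2\kappa_1$ is the difference between the two values being compared. The Hadamard matrix has operator norm $\sqrt u$, and $\kappa$ is a Gram matrix. Hence both $\sum\mathsf h_{ij}$ and $\sum\mathsf h_{ij}\kappa(P_i,Q_j)$ are $O(u^{3/2})$. This gives $\kappa_1u^2=O(u^{3/2})$, and so $\kappa_1=0$.

*Step 3: the cube identity.* A *label vector* $\xi$ assigns an integer to each pair in $\mathcal K$, and $\sigma(\xi)$ is the sum of its entries. The *star* of $a$ is the set of pairs containing $a$.

Fix a clique $P$ with label vector $\xi^0$ and $\sigma(\xi^0)=1$. Let $S\subseteq\mathcal K$, and let $\xi$ agree with $\xi^0$ on the pairs inside $S$, with $\sigma(\xi)\ge0$. By Step 2, $\kappa(P,Q)$ has the same value $\mu_S(\xi)$ for all cliques $Q$ that have label vector $\xi$ and meet $P$ exactly in the parts $S$. Moreover, $|\mu_S(\xi)|\le\sqrt{\sigma(\xi)}$.

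For each $a$, let $\theta_a$ be a label vector supported on the star of $a$, with $\sigma(\theta_a)=1$. There is a cube in which $Q_R$ has label vector $\xi+\sum_{a\in R}\theta_a$. Glue $P$ to it by identifying $P$ with $Q_\emptyset$ in the parts $S$, and add no other edges. The resulting graph belongs to $\mathcal G$, so (2) gives
$$\sum_R(-1)^{|R|}\mu_{S\setminus R}\Big(\xi+\sum_{a\in R}\theta_a\Big)=0.\tag{3}$$

*Step 4: averaging.* Let $O_a$ be the group of label vectors with sum zero supported on the star of $a$. Fix a translation-invariant mean on the abelian group $\prod_aO_a$. Let $\bar\mu_S(\xi)$ be the mean over $(\zeta_a)$ of the bounded function $\mu_S(\xi+\sum_{a\notin S}\zeta_a)$.

Any two stars meet. Hence $\sum_{a\notin S}O_a$ contains every label vector with sum zero that vanishes inside $S$. Thus $\bar\mu_S(\xi)$ depends only on $\sigma=\sigma(\xi)$. Write it as $\bar\mu_S(\sigma)$. For $S\ne\mathcal K$ it is defined on all integers $\sigma\ge0$ and satisfies $|\bar\mu_S(\sigma)|\le\sqrt\sigma$. Also, $\bar\mu_{\mathcal K}(1)=1$.

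In (3), replace $\xi$ by $\xi+\sum_{a\notin S}\zeta_a$, and replace $\theta_a$ by $\theta_a+\zeta_a$ for $a\in S$. The argument of the term $R$ is then shifted by $\sum_{a\notin S\setminus R}\zeta_a$. Taking means gives
$$\sum_R(-1)^{|R|}\bar\mu_{S\setminus R}(\sigma+|R|)=0.\tag{4}$$

We prove by induction on $|S|$ that $\bar\mu_S=0$ for $S\ne\mathcal K$. The terms of (4) with $R\cap S\ne\emptyset$ vanish by induction. The remaining terms say that the finite difference of $\bar\mu_S$ of order $K-|S|$ is zero. So $\bar\mu_S$ is a polynomial in $\sigma$. It is bounded by $\sqrt\sigma$ in absolute value, and therefore vanishes.

Finally, (4) with $S=\mathcal K$ and $\sigma=1$ reads $1=0$, a contradiction. □

Fix $\Sigma$, $g$, $D$ and $\gamma$ as in the lemma, and put $\Gamma=\sum_{\{a,a'\}}\max|g_{aa'}|$. None of these depends on $N$.

### 4.2 Definition of the Profit Vectors

Fix $\varepsilon>0$ and an integer $r\ge1$ with $2^r\varepsilon\ge2$. For $l=1,\dots,r$ we use a multiple $\rho_l$ of $L$ and two sets.

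- $Z_l=(C^{\rho_l})^{\mathcal K}$, where $C^\rho$ is the group of matrices with $\rho$ columns in $C$.
- $T_l\subseteq\mathbb F^{\rho_l}$ is a set of $p^{\rho_l/L}$ row vectors, any $L$ of which are linearly independent. For instance, take the vectors $(1,\tau,\dots,\tau^{L-1})$ with $\tau$ in the field of order $p^{\rho_l/L}$, written in coordinates over $\mathbb F$.

Choose $\rho_r,\rho_{r-1},\dots,\rho_1$ in this order, each as small as possible subject to
$$|T_l|\ge N^{2K+1}\prod_{l'>l}|Z_{l'}|.\tag{5}$$
Put $T=T_1\times\dots\times T_r$ and $\Theta=\prod_l|Z_l|$. Then $N\le\Theta\le N^{O(1)}$ and $\sum_l\rho_l=O(\log N)$.

A profit vector is specified by matrices $U=(U_a^l)$, with $U_a^l\in\mathbb F^{N\times\rho_l}$, and labelings $\lambda=(\lambda_a)$, with $\lambda_a:T\to\Sigma$. Here $a\in\mathcal K$ and $1\le l\le r$. For $t\in T^{\mathcal K}$, put $\lambda(t)=(\lambda_a(t_a))_a$ and define the *cell*
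$$V_t=\{Y\in V: YU_a^l=a\,t_a^l\text{ for all }a,l\}.$$

Call an item $y$ of group $i\ge1$ *regular* if, for every $a$, some $t_a(y)\in T$ satisfies $yU_a^l=a_i\,t_a^l(y)$ for all $l$. This element is unique when $a_i\ne0$, and is chosen arbitrarily otherwise.

The sets $I(a)$ are majorities. So each pair $\{a,a'\}$ can be assigned to a group $i\in I(a)\cap I(a')$. The *cost* of a regular item $y$ is the sum of
$$g_{aa'}\big(\lambda_a(t_a(y)),\lambda_{a'}(t_{a'}(y))\big)$$
over the pairs assigned to its group. Irregular items cost $\Gamma$. The items of group $0$ and the item $*$ cost nothing. Let $\Phi_{U,\lambda}(Y)$ be the total cost of a filling $Y$.

**Lemma 4.2.** *Every filling satisfies $0\le\Phi_{U,\lambda}(Y)\le L\Gamma$. If $Y\in V_t$, then $\Phi_{U,\lambda}(Y)=g(\lambda(t))$.*

*Proof.* The upper bound and the last claim follow from the definitions. The regular items of a filling cost at least $-\Gamma$ in total, so the lower bound holds if some item is irregular.

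Suppose that all items are regular. From $HY=0$ we get, for all $a$ and $l$,
$$\sum_{i=1}^L(H_ia_i)\,t_a^l(Y_i)=0.$$
The distinct vectors among the $t_a^l(Y_i)$ are linearly independent. Hence the indices $i$ sharing any one value form an $a$-balanced set. By Lemma 3.1, $t_a(Y_i)$ has the same value $t_a$ for all $i\in I(a)$. The total cost is therefore $g(\lambda(t))\ge0$. □

## 5 The Lower Bound

Let $B(Y)$, $Y\in V$, be psd matrices of order $s\le|V|^{1-\varepsilon}$. For a function $\omega\ge0$ on $V$, write $B[\omega]=\sum_Y\omega(Y)B(Y)$, and call $\sum_Y\omega(Y)$ the *mass* of $\omega$. Let $B_t$ be the average of $B(Y)$ over the cell $V_t$.

### 5.1 Domination of the Cells

For any matrices, $B_t\preceq|T|^K\,\mathbb E_{t'}B_{t'}$. The next lemma improves the factor $|T|^K$ when the order is small, at the price of averaging against another distribution.

**Lemma 5.1.** *For large $N$ there are matrices $U$, for which all cells are nonempty, and a probability distribution $\pi$ on $V$, such that*
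$$B_t\preceq\eta\,|T|^KB[\pi]\quad\text{for all }t\in T^{\mathcal K},\qquad\text{where }\eta=O(N^{-2K-1}).$$

*Proof.* Choose the $U_a^l$ independently and uniformly. Put $z^l(Y)=(YU_a^l)_a\in Z_l$ and $\nu=|V|/\Theta$. A *node of depth $l$* is the subset of $V$ obtained by fixing $z^1(Y),\dots,z^l(Y)$. The nodes form a tree, and the cells are among its leaves.

For a vector-valued function $f$, write $\|f\|_\omega^2=\sum_Y\omega(Y)|f(Y)|^2$. A set in the subscript stands for its indicator. We attach to each node $\Omega$ a space $E_\Omega$ of functions $\Omega\to\mathbb R^s$, depending only on the matrices $U_a^l$ up to its depth. At the root, take the functions $f(Y)=B(Y)^{1/2}v$ with $v\in\mathbb R^s$. They satisfy $\|f\|_\omega^2=v^TB[\omega]v$.

*Step 1: a Fourier estimate.* Let $\Omega$ have depth $l-1$, with children $\Omega_z$, $z\in Z_l$. Put $e=\dim E_\Omega$, and choose an orthonormal basis of $E_\Omega$ for $\|\cdot\|_\Omega$. Let $P(Y)$ be the matrix of the form $f\mapsto|f(Y)|^2$, so that $\sum_{Y\in\Omega}P(Y)=I_e$.

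Call $Y$ *heavy* if $\operatorname{Tr}P(Y)>e/\nu$, and *light* otherwise. At most $\nu$ points are heavy, and
$$\sum_{Y\text{ light}}\|P(Y)\|^2\le e^2/\nu.\tag{6}$$

Let $P_z$ be the sum of $P(Y)$ over the light points of $\Omega_z$. Let $Z_{l,a}\le Z_l$ consist of the elements whose $a$-component is $a\tau$, with $\tau\in\mathbb F^{\rho_l}$, and whose other components vanish. For $S\subseteq\mathcal K$, let $P_z^S$ be the average of $P_{z'}$ over $z'\in z+\sum_{a\in S}Z_{l,a}$. Put
$$R_z=\sum_{S\subseteq\mathcal K}(-1)^{|S|}P_z^S.$$
This operation keeps exactly the Fourier coefficients at those characters $\psi$ of $Z_l$ that are nontrivial on every $Z_{l,a}$. By Parseval's identity,
$$\sum_z\|R_z\|^2=\frac1{|Z_l|}\sum_\psi\Big\|\sum_{Y\text{ light}}\psi(z^l(Y))P(Y)\Big\|^2,\tag{7}$$
where $\psi$ ranges over these characters.

Such a character is given by linear forms $\varphi_{a,j}$ on $C$, one for each column $u_{a,j}$ of each $U_a^l$:
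$$\psi(z^l(Y))=\exp\Big(\frac{2\pi\mathrm i}p\sum_{a,j}\varphi_{a,j}(Yu_{a,j})\Big).$$
For every nonzero $a\in C$, some $\varphi_{a,j}(a)$ is nonzero. The forms therefore span the dual of $C$. Consequently $\sum\varphi_{a,j}\otimes u_{a,j}$ is uniform in the dual of $V$, and $\psi\circ z^l$ is a uniformly random character of $V$. Orthogonality of characters, (6) and (7) give
$$\mathbb E\sum_z\|R_z\|^2\le e^2/\nu,\tag{8}$$
where the expectation is over the matrices of level $l$.

*Step 2: the spaces at the children.* Fix $z$. Let $E'\subseteq E_\Omega$ be spanned by the eigenvectors of $R_z$ with eigenvalue at most $1/\Theta$. Its codimension is at most $\Theta^2\|R_z\|^2$.

Since $P_z\preceq R_z+\sum_{S\ne\emptyset}P_z^S$, every $f\in E'$ satisfies $\|f\|_{\Omega_z}\le\|f\|_\omega$, where
$$\omega=\Theta^{-1}\mathbf 1_\Omega+\mathbf 1_{\text{heavy}}+\sum_{S\ne\emptyset}\omega^S.\tag{9}$$
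Here $\omega^S$ is the average of $\mathbf 1_{\Omega_{z'}}$ over $z'\in z+\sum_{a\in S}Z_{l,a}$. The function $\omega$ is supported on $\Omega$, is positive there, and is at most $2^K+1$.

Let $\Pi$ be the orthogonal projection of $E_\Omega$ onto $E'$ for $\|\cdot\|_\omega$. Define $E_{\Omega_z}$ as the space of restrictions of the functions $f-\Pi f$ to $\Omega_z$. Then
$$\dim E_{\Omega_z}\le\Theta^2\|R_z\|^2,\qquad\|\Pi f\|_{\Omega_z}\le\|f\|_\omega\quad(f\in E_\Omega).\tag{10}$$

*Step 3: the dimensions fall to zero.* Let $e_l$ be the sum of the dimensions at depth $l$. By (8) and (10), its expectation given the earlier levels is at most $\Theta^3e_{l-1}^2/|V|$. By Markov's inequality, with probability at least $1-r/\Theta$ we have, for all $l$,
$$\frac{\Theta^4e_l}{|V|}\le\Big(\frac{\Theta^4e_{l-1}}{|V|}\Big)^2.$$
For large $N$, $\Theta^4e_0/|V|\le|V|^{-\varepsilon/2}$. The choice of $r$ gives $e_r\le\Theta^{-4}$, so $e_r=0$.

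With probability $1-o(1)$, the $O(\log N)$ columns of all the $U_a^l$ are also linearly independent. Fix an outcome with both properties. Every node of depth $l$ then has $\nu_l=\nu\prod_{l'>l}|Z_{l'}|$ elements. In particular, $|V_t|=\nu$.

*Step 4: following a branch.* Let $V=\Omega_0\supseteq\dots\supseteq\Omega_r=V_t$ be the branch leading to a cell, and let $\omega_{t,1},\dots,\omega_{t,r}$ be its functions (9). Start with $f_0=f\in E_V$. Let $f_l\in E_{\Omega_l}$ be the restriction of $f_{l-1}-\Pi f_{l-1}$, with the projection $\Pi$ of that step. By (10) and the triangle inequality,
$$\|f-f_l\|_{\Omega_l}\le\big(1+\sqrt{2^K+1}\big)\|f-f_{l-1}\|_{\Omega_{l-1}}+\|f\|_{\omega_{t,l}}.$$
Since $f_r=0$, we obtain $\|f\|_{V_t}^2\le O(1)\sum_l\|f\|_{\omega_{t,l}}^2$. In matrix terms,
$$\nu B_t\preceq O(1)\sum_lB[\omega_{t,l}].\tag{11}$$

Each of the $2^K+1$ summands of $\omega_{t,l}$ in (9) has mass at most $\nu_l$. Each is also independent of $t_a^l$ for at least one $a$. Indeed, the first two depend only on $\Omega_{l-1}$, and $\omega^S$ is independent of $t_a^l$ for $a\in S$. As $t$ varies, each summand therefore ranges over at most $|T|^K/|T_l|$ distinct functions.

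For every level and every summand, take each of these distinct functions once, and let $\omega^*$ be their total. Then $\sum_l\omega_{t,l}\le\omega^*$ for all $t$. By (5), the mass of $\omega^*$ is at most
$$(2^K+1)\sum_l\nu_l\frac{|T|^K}{|T_l|}=O\big(N^{-2K-1}\nu|T|^K\big).$$
Normalize $\omega^*$ to obtain $\pi$, and apply (11). □

### 5.2 A Spectral Estimate

Fix $U$ and $\pi$ as in Lemma 5.1, and put $\bar B=\mathbb E_tB_t+B[\pi]$. Choose all labels $\lambda_a(\tau)$ independently and uniformly in $\Sigma$.

**Lemma 5.2.** *For each fixed $\beta\in(0,1/2)$, with probability $1-o(1)$,*
$$F:=\mathbb E_t\,D(\lambda(t))B_t\succeq-2\beta\bar B.$$

*Proof.* Restrict to the range of $\bar B$ and change basis so that $\bar B=I$. Then $\mathbb E_tB_t\preceq I$, $B_t\preceq\eta|T|^KI$, and $-I\preceq F\preceq I$. Put $R=(I-F)^{N^2}$ and $\Lambda=\mathbb E_\lambda\|R\|^2$.

Expand $R$ in an orthonormal product basis of functions of the labels, with the constant function among the basis functions for each label. For each $a$, every term involves at most $N^2$ of the labels $\lambda_a(\tau)$. Let $R_t$ be the sum of the terms that involve all $K$ labels $\lambda_a(t_a)$. A term occurs in at most $N^{2K}$ of the $R_t$. Hence
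$$\mathbb E_{t,\lambda}\|R_tB_t^{1/2}\|^2\le\eta\sum_t\mathbb E_\lambda\|R_t\|^2\le\eta N^{2K}\Lambda=O(\Lambda/N).$$
Also, $\mathbb E_{t,\lambda}\|RB_t^{1/2}\|^2\le\Lambda$.

Fix $t$ and all labels other than those in $\lambda(t)$. Each entry of $(R-R_t)B_t^{1/2}$ is then a deficient function of $\lambda(t)$. By Lemma 4.1,
$$\mathbb E_{t,\lambda}\,D(\lambda(t))\,\|(R-R_t)B_t^{1/2}\|^2\ge0.$$
The last three estimates and the Cauchy–Schwarz inequality give, for large $N$,
$$\mathbb E_\lambda\operatorname{Tr}(FR^2)=\mathbb E_{t,\lambda}\,D(\lambda(t))\|RB_t^{1/2}\|^2\ge-O(\Lambda/\sqrt N)\ge-\beta\Lambda.$$

Thus $\mathbb E_\lambda\operatorname{Tr}\phi(F)\ge0$ for $\phi(x)=(x+\beta)(1-x)^{2N^2}$. On $[-1,1]$ we have $\phi\le2(1+\beta)^{2N^2}$. On $[-1,-2\beta]$ we have $\phi\le-\beta(1+2\beta)^{2N^2}$. The probability that $F$ has an eigenvalue below $-2\beta$ is therefore at most
$$\frac{2s}\beta\Big(\frac{1+\beta}{1+2\beta}\Big)^{2N^2}.$$
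This is $o(1)$, because $s\le|V|=e^{O(N)}$. □

### 5.3 Proof of the Main Theorem

The two lemmas show that the matrix with entries $\Phi_{U,\lambda}(Y)$ has no small psd factorization, even an approximate one.

**Theorem 5.3.** *Let $N$ be large, and let $B(Y)$, $Y\in V$, be psd matrices of order $s$. Suppose that for every $(U,\lambda)$ some psd matrix $A$ satisfies*
$$|\operatorname{Tr}(AB(Y))-\Phi_{U,\lambda}(Y)|\le\gamma/4\qquad\text{for all }Y\in V.$$
*Then $s>|V|^{1-\varepsilon}$.*

*Proof.* Suppose otherwise, and take $U$ from Lemma 5.1. Put $\beta=\gamma/(16(L\Gamma+\gamma))$.

The random variable $\mathbb E_tD(\lambda(t))g(\lambda(t))$ has mean $-\gamma$. Its variance is $O(1/|T|)$, since the terms for $t$ and $t'$ are independent when $t_a\ne t'_a$ for all $a$. We can therefore fix $\lambda$ for which this variable is at most $-3\gamma/4$ and the conclusion of Lemma 5.2 holds.

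Take the matrix $A$ for $(U,\lambda)$. By Lemma 4.2,
$$\operatorname{Tr}(AF)\le-\gamma/2\qquad\text{and}\qquad\operatorname{Tr}(A\bar B)\le2(L\Gamma+\gamma).$$
But Lemma 5.2 gives $\operatorname{Tr}(AF)\ge-2\beta\operatorname{Tr}(A\bar B)\ge-\gamma/4$, a contradiction. □

*Proof of Theorem 2.3.* We may assume $\varepsilon<1/2$. Fix $h=\lceil\alpha\rceil$, an integer $m\ge\max\{\alpha,16/\varepsilon\}$, and a prime $p>\max\{2^{2^L+L},(2L)^m\}$. Given $n$ and $W$, put
$$k=\Big\lfloor m\frac{\log W}{\log n}\Big\rfloor,\qquad N=\Big\lfloor\frac{\log_pn}{m+2}\Big\rfloor.$$
Then $m\le k\le hm$. Only finitely many values of $k$ occur, so all constants can be chosen uniformly in $k$.

For large $n$, the instance of Section 3 has at most $(L+2)p^{mN}\le n$ items. Its capacity satisfies
$$W_0=O\big(p^{kN(m+1)/m}\big),\qquad\text{so}\qquad W_0\le p^{kN(m+2)/m}\le n^{k/m}\le W.$$
Since $nW\le n^{(k+m+1)/m}$, we also have, for large $n$,
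$$\frac{\log|V|}{\log(nW)}\ge\frac N{N+1}\cdot\frac m{m+2}\cdot\frac{k+m-1}{k+m+1}\ge1-\frac4m.$$

Fix an integer $\chi\ge\max\{2,8(L+2)/\gamma\}$, and take $\Delta\ge\chi\Gamma$. For each $(U,\lambda)$, let $\delta_j$ be $-\chi$ times the cost of item $j$. Then $\|\delta\|_\infty\le\Delta$ and $\delta_*=0$. By Lemma 4.2 and (1), $c+\delta$ is admissible.

Given a formulation of size $s$, Lemma 3.3 provides matrices of order $s+2n+1$ with
$$\operatorname{Tr}\big(\chi^{-1}AB(Y)\big)=\Phi_{U,\lambda}(Y)+2(L+2)/\chi.$$
The last term is at most $\gamma/4$. Theorem 5.3, applied with $\varepsilon/4$, gives
$$s+2n+1\ge|V|^{1-\varepsilon/4}\ge(nW)^{1-\varepsilon/2}.$$
Since $W\ge n$ and $\varepsilon<1/2$, this implies $s\ge(nW)^{1-\varepsilon}$ for large $n$. □

## 6 Other Knapsack Problems

The same construction applies to the forward problem and to the two variants proposed for study by Roland et al. (2011). Throughout this section, $\alpha\ge1$ and $\varepsilon>0$ are fixed, and $n$ is large.

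The *semidefinite extension complexity* of a set is the least order $s$ of a description as in Lemma 2.4.

**Corollary 6.1.** *Let $n\le W\le n^\alpha$. Some knapsack polytope $P$, with at most $n$ items and capacity at most $W$, has semidefinite extension complexity at least $(nW)^{1-\varepsilon}$. For a constant $\epsilon_0=\epsilon_0(\alpha,\varepsilon)>0$, the same bound holds for every $P'\supseteq P$ such that*
$$\sup_{x\in P'}d^Tx\le(1+\epsilon_0/W)\max_{x\in P}d^Tx\qquad\text{for all nonnegative }d.$$

*Proof.* Take the instance above and $\epsilon_0=1/M$. Each vector $d=c+\delta$ used in the last proof has optimal value $d_*=MW_0$. Hence $d_*+1-d^Tx\ge0$ on $P'$. At the filling $Y$, this function equals $\chi\Phi_{U,\lambda}(Y)+1$. Apply Lemma 2.4, with the fillings as points, and then Theorem 5.3. □

**Corollary 6.2.** *Theorem 2.3 also holds for the integer knapsack problem, where $x\in\mathbb N_0^n$. For the $\{0,1\}$ problem with a fixed number $\mu$ of constraints, each of capacity at most $W$, it holds with $W^\mu$ in place of $W$ in the range and in the bound.*

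*Proof.* Lemma 3.2 and its proof remain valid for multisets, which gives the first claim.

For the second, choose the parameters using $W^\mu$. Split the $kN$ digit positions as evenly as possible among the $\mu$ constraints, and build each constraint from its own positions as in Section 3.1. Each capacity is $O((2Lp)^{kN/\mu})$, hence at most $W$. Let the item $*$ fill every constraint, and let $c$ be $M$ times the sum of the weight vectors. The other sets that fill all constraints are exactly the fillings of Lemma 3.2. So (1) holds, and the rest of the proof is unchanged. □

These bounds match the sizes $O(nW)$ and $O(nW^\mu)$ given by dynamic programming. Finally, consider the cone underlying superadditive duality,
$$\mathcal S_W=\{f:\{0,\dots,W\}\to\mathbb R\;:\;f(0)=0,\ f(i)+f(j)\le f(i+j)\text{ whenever }i+j\le W\}.$$
Its definition uses $O(W^2)$ inequalities.

**Corollary 6.3.** *The semidefinite extension complexity of $\mathcal S_W$ is $W^{2-o(1)}$.*

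*Proof.* Consider an integer knapsack instance of capacity $W_0\le W$. A vector $d$ is admissible if and only if some nondecreasing $f\in\mathcal S_W$ satisfies $f(w_j)\ge d_j$ for all $j$ and $f(W_0)\le d^Tx^0$. Sufficiency follows from superadditivity. For necessity, take the value function. A description of $\mathcal S_W$ of order $s$ thus gives an exact formulation of size $s+n+W+1$. Apply Corollary 6.2 with $n=W$. □

## 7 Conclusion

For $n\le W\le n^\alpha$, the smallest semidefinite formulations of the inverse $\{0,1\}$-knapsack problem have worst-case size $(nW)^{1-o(1)}$. The linear formulation obtained from Bellman's recursion attains this size. Neither semidefinite constraints, nor the integrality of the profits, nor a restriction to small adjustments of a given profit vector yields a polynomial saving.

The result is asymptotic, and its constants are not explicit. It concerns the size of formulations and does not bound the running time of general algorithms. Three cases are not covered: instances whose weights are all much smaller than the capacity, capacities superpolynomial in $n$, and formulations with integer variables other than the profits.
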